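\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Matching time bounds for convex feasibility problems over bandwidth-limited directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the time needed to solve a convex feasibility problem is studied for agents that broadcast $b\ge1$ bits per step over a fixed, known, strongly connected digraph of diameter $D$. Local computation is free, and the messages may be arbitrary randomized functions of the data. Upper and lower bounds are shown to match in four cases. For $N$ normalized linear inequalities in $\R^m$ with a solution in the unit ball, a small residual $\eps$ takes $\tilde\Theta(D\eps^{-2/3}+m/b)$ steps. This holds on every graph and for every $b$, provided that $m\ge\eps^{-10}\log(2bD)$ and $N$ exceeds a fixed power of $bD/\eps$. For general convex sets that meet in the unit ball, coming within $\eps$ of every set takes $\tilde\Theta(D/\eps)$ steps when $bD\ge m\ge C\eps^{-3}\log(bD/\eps)$. The last two cases concern integer data of $L\ge\log N$ bits, with $m\ge6$, $bD$ above a fixed power of $mL$, and $N$ above a fixed power of $bD$. An exact solution of linear inequalities then takes $\Theta(Dm\log N/\log(bD))$ steps, and satisfying two-sided inequalities within a factor of two takes $\tilde\Theta(Dm^{1/3})$ steps.
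\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems; Convex inequalities; Limited bandwidth; Lower bounds; Pointer chasing.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} a distributed convex feasibility problem (CFP), each agent of a network holds some convex constraints, and the agents look for a point that satisfies all of them. Consensus combined with local projections solves this problem in discrete time \cite{NOP} and in continuous time \cite{SJH}. The same principle applies to linear equations \cite{LMNB} and to common fixed points of paracontractions \cite{FM}.

Lu, Jing and Wang \cite{LJW} treated convex inequalities together with set constraints on directed graphs, and gave a separate algorithm for linear inequalities. Their starting point was that inequalities call for other methods than equations do. Their results are asymptotic and assume that real vectors are exchanged, and they named quantization, packet loss and limited bandwidth as topics for further work. Finite-rate algorithms on digraphs have since been designed for averaging and optimization \cite{LMS,XWYX}. This leaves a more basic question. When the bandwidth is limited, how fast can \emph{any} algorithm solve a CFP, and how much harder are inequalities than equations?

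The existing lower bounds are of three kinds. Bounds on the total number of bits \cite{TL,VWW,BKMS,GLP} allow arbitrary messages, but they do not say how often information must cross the network. The multi-round bounds of \cite{AS,SBB} do address this, but they confine the iterates to spans generated by prescribed operations. Similarly, the exponent $2/3$ is known to be unavoidable in certain oracle models \cite{CJJS,KS}. Such bounds do not cover an agent that sends selected constraints, or a sketch of all its data. Finally, Assadi, Karpov and Zhang \cite{AKZ} studied exact linear programming with $N$ constraints in dimension $m$. They implemented Clarkson's method \cite{Cl} in $O(mr)$ rounds with messages of size $N^{1/r}$, up to factors polynomial in $m$, $r$ and the bit length. They also proved that $\Omega(r)$ rounds are then needed, already in the plane. Their lower bound does not grow with $m$.

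In this paper, lower bounds are proved with no assumption on the form of the algorithm. The difficulty is that a hard discrete problem cannot simply be written as a CFP, because a mixture of wrong answers may be feasible. We give two encodings of pointer chasing in which mixtures are controlled. The first uses nearly orthogonal vectors and tolerates errors. The second is exact, and packs many pointers into each pair of coordinates. Let $B=bD$. The contributions are as follows; the precise parameter ranges are given in the theorems.

(1) For linear inequalities in high dimension with polynomially many rows, the optimal time to residual $\eps$ is $\tilde\Theta(D\eps^{-2/3}+m/b)$. This holds on every strongly connected digraph, including with one-bit packets (Theorem \ref{th:lin}). For general convex sets in high dimension and $B\ge m$, the optimal time is $\tilde\Theta(D/\eps)$ (Theorem \ref{th:cvx}).

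(2) Suppose that $B$ is polynomially large in the size of one row, and $N$ is polynomially large in $B$. Then an exact solution takes $\Theta(Dm\log N/\log B)$ steps (Theorem \ref{th:ex}). Thus the number of rounds in \cite{Cl,AKZ} is optimal up to a constant factor, including its dependence on $m$. Linear equations take only $O(D)$ steps in the same range.

(3) In that range, two-sided inequalities can be met within a factor $\kappa\in[2,\sqrt m]$ in $\tilde\Theta(D(m/\kappa^2)^{1/3})$ steps (Theorem \ref{th:band}). Hence the exponent $1/3$ of fast flow and $\ell_\infty$ regression methods \cite{CKMST,JLS} cannot be improved by any choice of messages of this size.

The main novelty lies in the lower bounds. The exponents in the upper bounds are known from other models \cite{Cl,CJJS,JLS,Ne}. We obtain the three upper bounds for linear constraints from a single variant of Clarkson's method.

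The paper is arranged as follows. Section \ref{s2} states the model and the problems. Section \ref{s3} presents the algorithm. Section \ref{s4} develops the tools for the lower bounds. Approximate solutions, exact solutions and two-sided inequalities are treated in Sections \ref{s5}, \ref{s6} and \ref{s7}. Section \ref{s8} concludes.

{\bf Notation:} $\|\cdot\|$ is the Euclidean norm, $[Q]=\{1,\dots,Q\}$, and $\log$ has base 2. $M^\dagger$ is the pseudoinverse of a matrix $M$. The letter $C$ denotes a sufficiently large absolute constant. The constants in $O$, $\Omega$ and $\Theta$ are absolute. A tilde hides a fixed power of $\log(nmN/\eps)$, where $n$ is the number of agents and parameters that do not occur in the problem are omitted.

\section{Preliminaries and problem formulation}\label{s2}

\subsection{Graphs and packets}

The communication graph is a fixed, strongly connected digraph on the agents $1,\dots,n$, with $n\ge2$. The distance from $i$ to $j$ is the length of a shortest directed path from $i$ to $j$. The diameter $D$ is the largest distance.

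In each step $t=1,2,\dots$, every agent broadcasts one packet of $b$ bits, which reaches all its out-neighbors. An \emph{algorithm} specifies each packet as a measurable function of the sender's data, a random seed common to all agents, and the packets that the sender received in earlier steps. After step $T$, each agent computes an output in the same way. The graph and the parameters of the problem are known to all agents, and local computation is free. We write
\[
B=bD .
\]

Fix a shortest-path tree directed toward agent 1. Suppose that each agent has to compute a string of $M$ bits, whose $s$th bit depends only on what the agent already knows and on the first $s$ bits of its children's strings. A \emph{sweep} computes these strings and announces the string of agent 1 to all agents. For example, a sweep can add integer vectors held by the agents, if each entry is written in a fixed-length field with the least significant bit first.

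\begin{lemma}\label{le:sweep}
A sweep takes $O(D+M/b)$ steps.
\end{lemma}
\begin{IEEEproof}
An agent at depth $h$ sends the $q$th packet of its string in step $D-h+q$. Its children sent their $q$th packets one step earlier. The string of agent 1 is then forwarded, packet by packet, along a shortest-path tree directed away from agent 1.
\end{IEEEproof}

\subsection{Convex analysis}

A \emph{row} is an inequality $a_j^Tx\le\beta_j$ in $\R^m$. For a feasible finite list $H$ of rows, let $y(H)$ be its solution of least norm.

\begin{lemma}\label{le:min}
(a) If $x$ satisfies $H$, then $\|x-y(H)\|^2\le\|x\|^2-\|y(H)\|^2$.

(b) There is a sublist $H_0$ of at most $m$ rows, all tight at $y(H)$, such that $y(H)=-\sum_{j\in H_0}\theta_ja_j$ with $\theta_j\ge0$. Moreover, $y(H')=y(H)$ whenever $H_0\subseteq H'\subseteq H$.
\end{lemma}
\begin{IEEEproof}
Part (a) follows from $\langle y(H),x-y(H)\rangle\ge0$. The representation in (b) follows from the Karush--Kuhn--Tucker conditions and Carath\'eodory's theorem for cones. The same multipliers certify optimality for $H'$.
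\end{IEEEproof}

We call $H_0$ a \emph{basis} of $H$.

\subsection{Problem formulation}

Four problems in $\R^m$ are considered. In each of them the constraints have a common solution, and they may be divided among the agents in any way. Throughout, $N\ge2$ and $0<\eps\le1/C$.

\emph{Linear inequalities.} There are at most $N$ rows, with $\|a_j\|\le1$, and some solution lies in the unit ball. A point $x$ is acceptable if $\|x\|\le2$ and $a_j^Tx\le\beta_j+\eps$ for all $j$.

\emph{General CFP.} As in \cite{LJW}, agent $i$ holds a convex function $g_i:\R^m\to\R$ and a closed convex set $X_i$. The sets $Y_i=\{x\in X_i:g_i(x)\le0\}$ have a common point in the unit ball. A point is acceptable if it is within distance $\eps$ of every $Y_i$.

\emph{Exact linear inequalities.} There are at most $N$ rows, whose data are integers of absolute value at most $2^L$. A point is acceptable if it satisfies every row.

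\emph{Two-sided inequalities.} There are at most $N$ constraints $|a_j^Tx-\beta_j|\le\sigma$, with a common known $\sigma\ge1$. The data are integers of absolute value at most $2^L$. A point is acceptable if $|a_j^Tx-\beta_j|\le\kappa\sigma$ for all $j$.

An algorithm solves a problem in time $T$ if, on every input and with probability at least $2/3$, all agents output the same acceptable point after step $T$. The least such times are denoted by $T_{\rm lin}$, $T_{\rm cvx}$, $T_{\rm ex}$ and $T_{\rm two}$, respectively.

\section{A sampling algorithm for linear inequalities}\label{s3}

\subsection{Centralized form}

Consider a feasible system of at most $N$ rows in $\R^m$, and let $x^*$ be its solution of least norm. Fix integers $S\ge1$ and $\Lambda\ge2$, and put
\[
\rho=m\Lambda S,\qquad \ell=\lceil\log(30N)/\log\Lambda\rceil .
\]
Initially the pool $H$ is empty and every row has weight 1. Each round $t=1,\dots,S$ has three parts:
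\begin{enumerate}
\item Draw $\rho$ rows independently, with probabilities proportional to their weights, and add them to $H$.
\item Set $y_t=y(H)$.
\item Multiply by $\Lambda$ the weight of every row that $y_t$ violates.
\end{enumerate}
This is Clarkson's reweighting \cite{Cl}, with the old samples kept. Since the pool grows, Lemma \ref{le:min}(a) gives
\begin{equation}\label{eq:pyth}
\|y_t\|\le\|x^*\|,\qquad \|y_t-y_s\|^2\le\|y_t\|^2-\|y_s\|^2\quad(s\le t).
\end{equation}

When $S=2J(\ell+1)$ for an integer $J$, we also define an averaged point. Divide the rounds into $2J$ groups of $\ell+1$ consecutive rounds. Select the $J$ groups in which $\|y_t\|^2$ increases least from the first round to the last. Let $z$ be the mean of the points $y_t$ in the selected groups.

\begin{proposition}\label{pr:alg}
With probability at least $9/10$, the following statements hold.

(a) If $S=m\ell+1$, then $y_S=x^*$.

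(b) If $S=2J(\ell+1)$, then $\|z\|\le\|x^*\|$ and $a_j^Tz-\beta_j\le\|a_j\|\,\|x^*\|\,J^{-3/2}$ for all $j$.
\end{proposition}
\begin{IEEEproof}
We begin with the sampling argument of \cite{GW}. Condition on the rounds before $t$, and draw one extra row in round $t$. Call one of the $\rho+1$ draws critical if it is violated by the least-norm solution of the old pool together with the other $\rho$ draws. Fix a basis of the old pool together with all the draws. By Lemma \ref{le:min}(b), a draw outside this basis is not critical. By symmetry, the extra draw is therefore critical with probability at most $m/(\rho+1)$. This probability is the expected fraction of the weight that $y_t$ violates.

Hence the expected total weight grows by a factor of at most $1+\Lambda m/\rho=1+1/S$ per round. By Markov's inequality, the final total weight is at most $30N$ with probability at least $1-e/30>9/10$. On this event, every row is violated by at most $\ell$ of the points $y_t$.

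(a) If $y_t$ satisfies a basis of the whole system, then Lemma \ref{le:min}(a) gives $\|y_t-x^*\|^2\le\|y_t\|^2-\|x^*\|^2\le0$. So $y_t\ne x^*$ for at most $m\ell$ values of $t$. By (\ref{eq:pyth}), once $y_t$ equals $x^*$ it stays there.

(b) The increases of $\|y_t\|^2$ over the $2J$ groups add up to at most $\|x^*\|^2$. In each selected group the increase is thus at most $\|x^*\|^2/J$. By (\ref{eq:pyth}), the points of such a group have diameter at most $\|x^*\|J^{-1/2}$. Fix a row $j$. Every group contains a point that satisfies it. So each selected point violates it by at most $\|a_j\|\|x^*\|J^{-1/2}$. At most $\ell$ of the $J(\ell+1)$ selected points violate it at all, and averaging gives the claim.
\end{IEEEproof}

\subsection{Distributed form}

\begin{proposition}\label{pr:net}
If each row is described by $\lambda\ge\log N$ bits, then the agents can run the algorithm in
\[
O\big(S\,(D+m\Lambda S\lambda/b)\big)
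\]
steps, in such a way that all of them learn the pools and the points $y_t$.
\end{proposition}
\begin{IEEEproof}
One sweep per round suffices. The string of an agent consists of the total weight of its subtree, followed by $\rho$ independent weighted draws from that subtree. Once the weight fields have passed, the agent knows the weights of its children's subtrees. For each of the $\rho$ slots it independently chooses itself or a child, with probability proportional to weight. It then inserts a draw from its own rows, or copies that slot of the chosen child. A subtree with no rows sends zeros.

The weight field has $O(\log N+S\log\Lambda)$ bits, so the string has $O(\rho\lambda)$ bits. After the sweep, each agent computes $y_t$ and updates the weights of its own rows. Lemma \ref{le:sweep} gives the bound.
\end{IEEEproof}

\section{Pointer chasing over the network}\label{s4}

Let $f_1,\dots,f_K$ be permutations of $[Q]$, and define
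\[
c_0=1,\qquad c_j=f_j(c_{j-1})\quad(1\le j\le K).
\]
From now on,
\begin{equation}\label{eq:Q}
Q=(10KB)^4 .
\end{equation}

\subsection{The time needed to find the last pointer}

The first lemma is a version for permutations of the bound of Nisan and Wigderson \cite{NW}; see also \cite{Ye}. We include a proof along their lines. Alice holds the $f_j$ with $j$ odd, and Bob holds those with $j$ even.

\begin{lemma}\label{le:pc}
Let the permutations be independent and uniform. Suppose that the players, who share a random seed, send messages $M_1,\dots,M_K$, where $M_j$ is sent by the player who does not hold $f_j$. If $M_1,\dots,M_{K-1}$ have $B$ bits each and $M_K\in[Q]$, then $\Pr(M_K=c_K)\le1/4$.
\end{lemma}
\begin{IEEEproof}
Let $f$ be one of the permutations, and let $\mathcal A$ be an event of positive probability. Let $\tau(c)$ be the total variation distance between the law of $f(c)$ given $\mathcal A$ and the uniform law. We first show that
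\begin{equation}\label{eq:tv}
\frac1Q\sum_{c}\tau(c)\le\sqrt{\frac{8\ln(1/\Pr(\mathcal A))}{Q}} .
\end{equation}
Choose sets $A_c\subseteq[Q]$ with $\Pr(f(c)\in A_c\mid\mathcal A)-|A_c|/Q=\tau(c)$. Let $Z$ be the number of $c$ with $f(c)\in A_c$, minus its unconditional mean. A transposition changes $Z$ by at most 2. Revealing $f(1),\dots,f(Q)$ in turn therefore gives a martingale with increments bounded by 2, and $\E e^{sZ}\le e^{2s^2Q}$. By Jensen's inequality, for $s>0$,
\[
s\sum_c\tau(c)=s\,\E[Z\mid\mathcal A]\le2s^2Q+\ln(1/\Pr(\mathcal A)).
\]
Optimizing over $s$ proves (\ref{eq:tv}).

Now fix the seed, and put $\Pi_j=(c_0,M_1,c_1,M_2,\dots,c_{j-1},M_j)$. Each entry is a function of the earlier entries and of one player's input. Hence the two inputs are independent given $\Pi_j$. Let $\delta_j$ be the expected total variation distance between the law of $c_j$ given $\Pi_j$ and the uniform law. Since Bob sends $M_1$, we have $\delta_1=0$.

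Both $c_j$ and $M_{j+1}$ are computed by the holder of $f_j$. So $f_{j+1}$ has the same law given $\Pi_{j+1}$ as given $\Pi_j$. Define $\tau$ as above, with $f=f_{j+1}$ and with $\mathcal A$ the observed value of $\Pi_j$. Since $0\le\tau\le1$,
\[
\delta_{j+1}=\E\,\tau(c_j)\le\delta_j+\E\,\frac1Q\sum_c\tau(c).
\]
For $j<K$, the variable $\Pi_j$ takes at most $(2^BQ)^K$ values, so its entropy is at most $K(B+\ln Q)$ nats. By (\ref{eq:tv}) and Jensen's inequality,
\[
\delta_K\le K\sqrt{8K(B+\ln Q)/Q}\le\sqrt{40K^3Q^{-3/4}}\le1/5 .
\]
Here we used $B+\ln Q\le5Q^{1/4}$ and (\ref{eq:Q}). Finally, $M_K$ is part of $\Pi_K$, so $\Pr(M_K=c_K)\le1/Q+\delta_K\le1/4$.
\end{IEEEproof}

Choose agents $u$ and $v$ such that the distance from $u$ to $v$ is $D$. The next result transfers Lemma \ref{le:pc} to the network by a simulation, in the spirit of \cite{DS}.

\begin{proposition}\label{pr:low}
Let $K\ge4$. Suppose that each choice of the permutations determines an input of one of the four problems, with the following properties:
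\begin{enumerate}
\item The data of $u$ depend only on the $f_j$ with $j$ odd, and the data of $v$ only on those with $j$ even. The other agents have no constraints.
\item A fixed map, which does not depend on the permutations, recovers $c_K$ from any acceptable point.
\end{enumerate}
Then every algorithm for that problem needs time $T\ge KD/4$.
\end{proposition}
\begin{IEEEproof}
Consider an agent at distance $h\ge1$ from $u$. By induction on $t$, its packet in step $t$ is determined by the seed, the data of $v$, and the packets of $u$ up to step $t-h$. Likewise, the packets of $u$ up to step $t$ are determined by the seed, the data of $u$, and the packets of $v$ up to step $t$.

For $q=1,2,\dots$, Bob can therefore send the packets of $v$ in steps $(q-1)D+1,\dots,qD$. Alice replies with the packets of $u$ in the same steps. Each message has $B$ bits. After $2\lceil T/D\rceil$ messages, each player can compute the output of the corresponding agent. With probability at least $2/3$, both then know $c_K$.

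If $2\lceil T/D\rceil\le K-1$, we could pad the exchange and send the answer as $M_K$, contrary to Lemma \ref{le:pc}. Hence $T>D(K/2-1)\ge KD/4$.
\end{IEEEproof}

\subsection{An encoding that tolerates errors}

Let $0<\mu<1/2$ and $p=\lceil4\mu^{-2}\ln Q\rceil$. There are unit vectors $\phi_1,\dots,\phi_Q\in\{\pm p^{-1/2}\}^p$ with
\[
|\langle\phi_c,\phi_{c'}\rangle|\le\mu\qquad(c\ne c').
\]
Indeed, with random signs each pair fails with probability at most $2e^{-p\mu^2/2}\le2Q^{-2}$, by Hoeffding's inequality. We fix such vectors. Nearly orthogonal vectors are a familiar tool in oracle lower bounds \cite{Nem}. There they are hidden from the algorithm, whereas here they are public and serve as names for the pointers.

For $x=(x_1,\dots,x_K)\in(\R^p)^K$, set $x_0=\phi_1$ and define the affine functions
\begin{equation}\label{eq:R}
R_{j,c}(x)=\langle\phi_{f_j(c)},x_j\rangle-\langle\phi_c,x_{j-1}\rangle,\qquad j\in[K],\ c\in[Q].
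\end{equation}
Write $c^{(j)}=f_j\circ\dots\circ f_1(c)$ and $c^{(0)}=c$.

\begin{lemma}\label{le:enc}
(a) The point $x^\circ=(\phi_{c_1},\dots,\phi_{c_K})$ has norm $\sqrt K$ and satisfies $|R_{j,c}(x^\circ)|\le2\mu$ for all $j$ and $c$.

(b) Suppose that
\begin{equation}\label{eq:dec}
\Big|\sum_{j=1}^KR_{j,c^{(j-1)}}(x)\Big|\le\frac14\qquad\text{for all }c\in[Q].
\end{equation}
Then $c_K$ is the only maximizer of $c\mapsto\langle\phi_c,x_K\rangle$.
\end{lemma}
\begin{IEEEproof}
(a) If $c=c_{j-1}$, both inner products in (\ref{eq:R}) equal 1. Otherwise $f_j(c)\ne c_j$, because $f_j$ is a permutation. Then both inner products have absolute value at most $\mu$.

(b) The sum telescopes to $\langle\phi_{c^{(K)}},x_K\rangle-\langle\phi_c,\phi_1\rangle$. For $c=1$ this gives $\langle\phi_{c_K},x_K\rangle\ge3/4$. For $c\ne1$ it gives $\langle\phi_{c^{(K)}},x_K\rangle\le\mu+1/4<3/4$. Since $c\mapsto c^{(K)}$ is a bijection, the claim follows.
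\end{IEEEproof}

In every use of Lemma \ref{le:enc}, the constraints on $R_{j,c}$ are given to $u$ when $j$ is odd and to $v$ when $j$ is even. Whenever a construction needs fewer than $m$ coordinates, the remaining coordinates are left unconstrained.

\section{Time needed for approximate solutions}\label{s5}

\subsection{Linear inequalities}

\begin{theorem}\label{th:lin}
The following bounds hold on every strongly connected digraph and for every $b\ge1$.

(a) $T_{\rm lin}=\tilde O\big(D\eps^{-2/3}+(m+\eps^{-10})/b\big)$.

(b) If $B\ge(m\eps^{-1}\log N)^C$, then $T_{\rm lin}=O\big(D\eps^{-2/3}\lceil\log N/\log B\rceil\big)$.

(c) If $m\ge C\eps^{-2}\log(B/\eps)$ and $N\ge(B/\eps)^C$, then $T_{\rm lin}=\Omega\big(D\eps^{-2/3}+m/b\big)$.

In particular, if $m\ge\eps^{-10}\log(2B)$ and $N\ge(B/\eps)^C$, then
\[
T_{\rm lin}=\tilde\Theta\big(D\eps^{-2/3}+m/b\big).
\]
\end{theorem}
\begin{IEEEproof}
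\emph{Part (c).} Put $K=\lfloor(12\eps)^{-2/3}\rfloor\ge4$ and $\mu=1/(16K)$. Use the rows
\[
\pm\frac{R_{j,c}(\sqrt K\,x)}{\sqrt{2K}}\le\frac{2\mu}{\sqrt{2K}},\qquad j\in[K],\ c\in[Q].
\]
Their normals have norm at most 1, and the unit vector $x^\circ/\sqrt K$ satisfies them. There are $2KQ\le N$ rows. They involve $Kp=O(K^3\log Q)=O(\eps^{-2}\log(B/\eps))$ coordinates, which is at most $m$. An acceptable point satisfies
\[
|R_{j,c}(\sqrt K\,x)|\le2\mu+\sqrt{2K}\,\eps\le\frac1{8K}+\frac{\sqrt2}{12K}\le\frac1{4K}.
\]
So $\sqrt K\,x$ satisfies (\ref{eq:dec}), and Proposition \ref{pr:low} gives $T_{\rm lin}=\Omega(D\eps^{-2/3})$.

Next, give $u$ the single row $a^Tx\le-1$, with $a$ uniform on the unit sphere. For a fixed seed, the output of $v$ takes at most $2^{bT}$ values. An acceptable point has $\|x\|\le2$ and $a^Tx\le-1/2$. By the usual bound on spherical caps, a fixed $x$ is acceptable with probability at most $e^{-m/32}$. Thus $2^{bT}e^{-m/32}\ge2/3$, and $T=\Omega(m/b)$.

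\emph{Part (b).} Let $x^*$ be the solution of least norm, so that $\|x^*\|\le1$. Replace $\beta_j$ by $\min(\beta_j,1)$. This keeps $x^*$ feasible and ensures $|\beta_j|\le1$. Choose $\tilde\beta_j\in[\beta_j+\eps/4,\beta_j+\eps/3]$ with $O(\log(1/\eps))$ bits, and put $J=\lceil(4/\eps)^{2/3}\rceil$.

Round the entries of $a_j$ toward zero, to obtain $\tilde a_j$ with $\|\tilde a_j-a_j\|\le\eps/4$. The rows $\tilde a_j^Tx\le\tilde\beta_j$ hold at $x^*$, and each is described by $\lambda=O(m\log(m/\eps)+\log N)$ bits. Apply Proposition \ref{pr:alg}(b) to them, with $\Lambda=\lceil\sqrt B\rceil$. The resulting point lies in the unit ball, and it violates each original row by at most $\eps/4+\eps/3+\eps/4<\eps$. Here $\ell=O(\lceil\log N/\log B\rceil)$, and the hypothesis on $B$ gives $m\Lambda S\lambda=O(B)$. By Proposition \ref{pr:net}, the time is $O(SD)$.

\emph{Part (a).} We keep $\tilde\beta_j$ and $J$, and run the algorithm in a smaller dimension. Put $\eta=\eps^2/20$. The agents generate from the seed a scaled Gaussian matrix $G$ with $m'=O(\eta^{-2}\log N)$ rows. By the Johnson--Lindenstrauss lemma \cite{JL}, with probability at least $9/10$, it preserves all inner products and squared norms of the vectors $a_j$ and $x^*$ to within $\eta/2$. Assume this event. Now let $\tilde a_j$ be $Ga_j$, rounded finely enough that these errors stay below $\eta$.

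Each row $\tilde a_j^Ty\le\tilde\beta_j$, together with a label identifying it and its owner, has $\lambda=\tilde O(\eps^{-4})$ bits. The point $\tilde x=Gx^*$ satisfies each of these rows with slack at least $\eps/5$. Run the algorithm on them with $\Lambda=2$. Then $S=\tilde O(\eps^{-2/3})$, and by Proposition \ref{pr:net} the time is $\tilde O(D\eps^{-2/3}+\eps^{-28/3}/b)$. With probability at least $9/10$, the averaged point satisfies
\[
\|z\|^2\le1+\eta,\qquad\tilde a_j^Tz\le\tilde\beta_j+(1+\eta)\eps/4 .
\]

It remains to return to $\R^m$. Write $y_t=-\sum_j\theta_j\tilde a_j$ as in Lemma \ref{le:min}(b). The rows in this sum are tight at $y_t$, so
\[
\frac\eps5\sum_j\theta_j\le\sum_j\theta_j\,\tilde a_j^T(y_t-\tilde x)=\langle y_t,\tilde x-y_t\rangle\le\frac{\|\tilde x\|^2}4 .
\]
Averaging gives $z=-\sum_j\bar\theta_j\tilde a_j$ with $\bar\theta_j\ge0$ and $\sum_j\bar\theta_j\le2/\eps$. All agents can compute the same coefficients $\bar\theta_j$. Put $x=-\sum_j\bar\theta_ja_j$. Then
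\[
|a_j^Tx-\tilde a_j^Tz|\le2\eta/\eps=\eps/10,\qquad\|x\|^2\le\|z\|^2+4\eta/\eps^2\le5/4 .
\]
So $x$ violates each original row by less than $3\eps/4$. Each agent knows its own terms of the sum that defines $x$. One sweep of $\tilde O(m)$ bits therefore computes $x$ to within $\eps/4$, and the result is acceptable.

For the last assertion, note that $m\ge\eps^{-10}\log(2B)$ implies the condition on $m$ in (c), because $\eps\le1/C$.
\end{IEEEproof}

\begin{remark}
If the hypotheses of (b) and (c) both hold and $N\le B^{O(1)}$, then $T_{\rm lin}=\Theta(D\eps^{-2/3})$, with no logarithmic factor. In this range, the best residual that can be guaranteed after $T$ steps is of order $(D/T)^{3/2}$.
\end{remark}

\subsection{General convex constraints}

\begin{theorem}\label{th:cvx}
If $m\ge C\eps^{-3}\log(B/\eps)$, then $T_{\rm cvx}=\Omega(D/\eps)$. If also $B\ge m$, then $T_{\rm cvx}=\tilde\Theta(D/\eps)$.
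\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Put $K=\lfloor1/(16\eps)\rfloor$ and $\mu=1/(16K)$, so that $Kp\le m$. Let $Y_u$ be the set where $|R_{j,c}(\sqrt K\,x)|\le2\mu$ for all odd $j$ and all $c$. Define $Y_v$ in the same way with even $j$. Both sets contain $x^\circ/\sqrt K$.

Fix $c$, and consider the sum of $R_{j,c^{(j-1)}}(\sqrt K\,x)$ over the indices $j$ of one parity. Each block $x_j$ occurs in it at most once, with a coefficient of norm $\sqrt K$. So this sum is a $K$-Lipschitz function of $x$. If $x$ is within $\eps$ of both sets, it follows that
\[
\Big|\sum_{j=1}^KR_{j,c^{(j-1)}}(\sqrt K\,x)\Big|\le2\mu K+2K\eps\le\frac14 .
\]
Lemma \ref{le:enc}(b) and Proposition \ref{pr:low} give the bound.

\emph{Upper bound.} We use Nesterov's smoothing \cite{Ne}. Put $\delta=\eps/4$, $\gamma=\delta^{-1}\ln n$, and
\[
h_i(x)=\min_{y\in Y_i}\sqrt{\delta^2+\|x-y\|^2},\qquad F(x)=\frac1\gamma\ln\sum_{i=1}^ne^{\gamma h_i(x)} .
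\]
Each $h_i$ is convex and 1-Lipschitz, and its gradient is $\delta^{-1}$-Lipschitz. So $F$ is convex, and $\nabla F$ is Lipschitz with constant $\Gamma=\delta^{-1}+\gamma$. Also, $F(x)$ is at least the distance from $x$ to each $Y_i$, and $F=\eps/2$ at a solution. Any point with $F\le\eps$ is therefore acceptable.

After $k$ iterations on the unit ball, with gradient errors of norm at most $\eta$, the fast gradient method is within $O(\Gamma/k^2+k\eta)$ of the minimum \cite{DGN}. It suffices to take $k=O(\eps^{-1}\sqrt{\log n})$, with $\eta$ a small multiple of $\eps/k$. Each iteration needs two sweeps. The first adds the numbers $e^{\gamma h_i}\in[1,e^{3\gamma}]$ and has $\tilde O(1/\eps)$ bits. The second adds the normalized terms of $\nabla F$ and has $\tilde O(m)$ bits. Since $1/\eps\le m\le B$, both take $\tilde O(D)$ steps.
\end{IEEEproof}

\section{Time needed for exact solutions}\label{s6}

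The encoding of Section \ref{s4} uses many coordinates for each pointer. For exact solutions, many pointers can share two coordinates. The next lemma is a recursive construction with alternating convex and concave arcs, as in \cite{ES}. Related planar recursions are used in \cite{AKZ,BKMS}. Our point set does not depend on the input, which will allow us to connect many copies in series.

\begin{lemma}\label{le:plane}
Let $r\ge0$. For the words $w\in[Q]^r$ there are points $P(w)\in\mathbb Z^2$, with coordinates of absolute value at most $(9Q)^{2r}$, and affine functions $\chi_w:\R^2\to\R$, with the following properties. We have $\chi_w(P(w))=0$. If $w'\ne w$ first differs from $w$ in position $h$, then $\chi_w(P(w'))$ is positive when $h$ is odd and negative when $h$ is even.
\end{lemma}
\begin{IEEEproof}
We use induction on $r$. With $U=(9Q)^r$, we maintain three further properties:
\begin{enumerate}
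\item Each $P(w)=(\xi,\zeta)$ has $|\xi|\le U/8$ and $|\zeta|\le U^2$.
\item Each $\chi_w$ has the form $\zeta-\alpha_w\xi+\text{const}$, with $|\alpha_w|\le U/4$.
\item $|\chi_w(P(w'))|\le U^2/4$ for all $w$ and $w'$.
\end{enumerate}
For the empty word, take $P=(0,0)$ and $\chi=\zeta$.

For $c\in[Q]$, define the affine bijection
\[
\Psi_c(\xi,\zeta)=(Uc+\xi,\ U^2c^2+2Uc\xi-\zeta).
\]
For the word $cw$, set $P(cw)=\Psi_c(P(w))$ and $\chi_{cw}=-\chi_w\circ\Psi_c^{-1}$. Then $\alpha_{cw}=2Uc-\alpha_w$, and the first two properties hold with $9QU$ in place of $U$.

With $d=c'-c$, a direct computation gives
\[
\Psi_c^{-1}\Psi_{c'}(\xi,\zeta)=(\xi+Ud,\ \zeta-U^2d^2-2Ud\xi).
\]
Hence, if $P(w')=(\xi,\zeta)$,
\[
\chi_{cw}(P(c'w'))=U^2d^2+2Ud\xi+\alpha_wUd-\chi_w(P(w')).
\]
If $d=0$, the value changes sign while the first difference moves one position to the right, as required. If $d\ne0$, each of the last three terms has absolute value at most $U^2d^2/4$. The value is then positive, and it is at most $2U^2Q^2\le(9QU)^2/4$.
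\end{IEEEproof}

\begin{theorem}\label{th:ex}
Suppose that $m\ge6$ and
\begin{equation}\label{eq:range}
L\ge\log N,\qquad B\ge(mL)^C,\qquad N\ge B^C .
\end{equation}
Then
\[
T_{\rm ex}=\Theta\Big(Dm\,\frac{\log N}{\log B}\Big).
\]
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} Apply Proposition \ref{pr:alg}(a) with $\Lambda=\lceil\sqrt B\rceil$. Then $S=O(m\log N/\log B)$ and $\lambda=O(mL)$, so $m\Lambda S\lambda=O(m^3L^2\sqrt B)=O(B)$. By Proposition \ref{pr:net}, the time is $O(SD)$.

\emph{Lower bound.} Put $k=\lfloor(m-2)/4\rfloor$. Let $r$ be the largest even integer not exceeding $\log N/(C_1\log B)$, where the absolute constant $C_1\ge1$ is chosen below. Taking $C\ge4C_1$ ensures $r\ge4$. Put $K=kr$. Then $K\le mL\le B$, so $Q\le B^{12}$.

The variables are $s_0,\dots,s_k\in\R^2$ and $z_1,\dots,z_k\in\R^2$. Write $\pi(c)=(c,c^2)$. For $i\in[k]$, call a word $(w_0,\dots,w_r)\in[Q]^{r+1}$ \emph{odd-consistent} if
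\[
w_h=f_{(i-1)r+h}(w_{h-1})
\]
for all odd $h\in[r]$. Call it \emph{even-consistent} if this holds for all even $h\in[r]$. Agent $u$ requires $s_0=\pi(1)$ and, for each $i$,
\begin{equation}\label{eq:hull}
(s_{i-1},z_i,s_i)\in\operatorname{conv}\big\{(\pi(w_0),P(w_1\dots w_r),\pi(w_r)):\ w\text{ is odd-consistent}\big\}.
\end{equation}
Agent $v$ requires (\ref{eq:hull}) with the even-consistent words. Since $r$ is even, each agent uses only its own permutations. The true word $w^*=(c_{(i-1)r},\dots,c_{ir})$ is consistent in both senses, so the system is feasible.

We claim that every solution has $s_i=\pi(c_{ir})$ for all $i$. This holds for $i=0$. Assume it for $i-1$. Write $(s_{i-1},z_i,s_i)$ as a convex combination of the points of $u$, and also as a convex combination of the points of $v$. The parabola is strictly convex, so both combinations use only words with $w_0=w_0^*$. Let $\chi=\chi_{w_1^*\dots w_r^*}$.

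An odd-consistent word that starts with $w_0^*$ can first differ from $w^*$ only in an even position. By Lemma \ref{le:plane}, $\chi(z_i)\le0$, with equality only if the first combination is concentrated on $w^*$. In the same way, the second combination gives $\chi(z_i)\ge0$. So equality holds, and $s_i=\pi(w_r^*)=\pi(c_{ir})$. This proves the claim. In particular, the first coordinate of $s_k$ is $c_K$.

It remains to check the size of the input. Each polytope in (\ref{eq:hull}) is spanned by at most $Q^{r+1}$ integer points of $\R^6$. It is described by at most six equations and at most $Q^{6(r+1)}$ facet inequalities. By Cramer's rule, their coefficients can be taken to be integers of absolute value $(9Q)^{O(r)}$. So both the number of rows and the absolute values of the coefficients are at most $B^{O(r)}$. For a suitable $C_1$, both are at most $N$, and $N\le2^L$. Proposition \ref{pr:low} now gives $T_{\rm ex}\ge krD/4$.
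\end{IEEEproof}

\begin{remark}
A feasible system of linear \emph{equations} with data of the same size is solved by one sweep, which computes $\sum_ja_ja_j^T$ and $\sum_j\beta_ja_j$. Under (\ref{eq:range}) this takes $O(D)$ steps. Hence, in this range, inequalities are slower than equations by a factor of order $m\log N/\log B$.
\end{remark}

\section{A special case: two-sided inequalities}\label{s7}

For two-sided constraints, the error can be measured relative to the allowed deviation $\sigma$. No bound on the norm of a solution is needed. The optimal time then depends on the dimension through a cube root.

\begin{theorem}\label{th:band}
Suppose that $2\le\kappa\le\sqrt m$ and that (\ref{eq:range}) holds. Then
\[
T_{\rm two}=\Omega\Big(D\Big(\frac m{\kappa^2\log B}\Big)^{1/3}\Big),\qquad
T_{\rm two}=O\Big(D\Big(\frac m{\kappa^2}\Big)^{1/3}\log N\Big).
\]
\end{theorem}
\begin{IEEEproof}
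\emph{Lower bound.} At least $D$ steps are needed, because the output of $v$ must depend on the data of $u$. Put
\[
K=\big\lfloor C_2^{-1}\big(m/(\kappa^2\log B)\big)^{1/3}\big\rfloor,
\]
with a large absolute constant $C_2$. If $K<4$, the bound $D$ is enough. So assume $K\ge4$, and put $\mu=1/(8K\kappa)$. Since $Q\le B^{12}$, we have $Kp=O(K^3\kappa^2\log B)$, which is at most $m$ for a suitable $C_2$. Use the $KQ\le N$ constraints
\[
|p\,R_{j,c}(x/\sqrt p)|\le\sigma,\qquad\sigma=\lfloor2\mu p\rfloor\ge1 .
\]
Their data are integers of absolute value at most $p$. At the integer point $\sqrt p\,x^\circ$, each left side is an integer not exceeding $2\mu p$. So the system is feasible. An acceptable point has $|R_{j,c}(x/\sqrt p)|\le2\mu\kappa=1/(4K)$. Lemma \ref{le:enc}(b) and Proposition \ref{pr:low} give the bound.

\emph{Upper bound.} The agents first find suitable coordinates, by a reweighting of the kind used for John ellipsoids \cite{CCLY}. Start with weights $\omega_j=1$. In each of $S_0=\lceil6\log N\rceil$ rounds, compute
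\[
M_t=\frac{\sum_j\omega_ja_ja_j^T}{\sum_j\omega_j},
\]
and double $\omega_j$ if $a_j^TM_t^\dagger a_j>4m$. The weighted mean of $a_j^TM_t^\dagger a_j$ is the rank of $M_t$, which is at most $m$. So the total weight grows by a factor of at most $5/4$ per round. Each weight is thus doubled at most $\log N+S_0\log(5/4)\le S_0/2$ times.

In a round where $\omega_j$ is not doubled, $(a_j^Tx)^2\le4m\,x^TM_tx$ for all $x$, because $a_j$ lies in the range of $M_t$. If $M$ is the mean of the matrices $M_t$, it follows that
\[
a_j^TM^\dagger a_j\le8m\qquad\text{for all }j .
\]
Let $\bar\omega$ be the mean of the normalized weight vectors, so that $M=\sum_j\bar\omega_ja_ja_j^T$. Let $\hat x$ be the least-norm minimizer of $V(x)=\sum_j\bar\omega_j(a_j^Tx-\beta_j)^2$. The agents learn $M$ and $\hat x$ exactly if, in each round, they add the integer quantities $\omega_j$, $\omega_ja_ja_j^T$ and $\omega_j\beta_ja_j$. This takes $S_0$ sweeps of $O(m^2L)$ bits, hence $O(D\log N)$ steps.

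Every solution $x$ satisfies $\|M^{1/2}(x-\hat x)\|^2=V(x)-V(\hat x)\le\sigma^2$. Substitute $x=\hat x+(M^\dagger)^{1/2}y$. The constraints become at most $2N$ rows in $y$. Their normals have norm at most $\sqrt{8m}$, and they have a solution of norm at most $\sigma$. Apply Proposition \ref{pr:alg}(b) with $\Lambda=2$ and $J=\lceil(32m/\kappa^2)^{1/3}\rceil$. The violation of each row is at most
\[
\sqrt{8m}\,\sigma J^{-3/2}\le\kappa\sigma/2\le(\kappa-1)\sigma,
\]
so the result is acceptable. The substitution is known to all agents, so rows can be sent in their original form, with $\lambda=O(mL)$ bits. Proposition \ref{pr:net} and (\ref{eq:range}) give the time $O(DJ\log N)$.
\end{IEEEproof}

\begin{remark}
Suppose that each packet is erased on each link independently, with a fixed probability less than 1. Repeating every packet $O(\log(nT))$ times preserves all the upper bounds, up to this factor. The lower bounds remain valid, because the erasures can be simulated from the seed.
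\end{remark}

\begin{remark}
An algorithm that reads the rows in $q$ passes, with $B$ bits of memory, can be simulated by Alice and Bob with $2q$ messages of $B$ bits. Lemma \ref{le:pc} and our constructions therefore also bound the number of passes. Under the hypotheses of Theorems \ref{th:lin}(c), \ref{th:ex} and \ref{th:band}, the bounds are $\Omega(\eps^{-2/3})$, $\Omega(m\log N/\log B)$ and $\Omega((m/(\kappa^2\log B))^{1/3})$, respectively.
\end{remark}

\section{Conclusions}\label{s8}

In this paper, the time needed to solve CFPs over a directed network with limited bandwidth has been studied, with no restriction on the messages. In the stated parameter ranges, information must cross the network about $\eps^{-2/3}$ times for linear inequalities and $\eps^{-1}$ times for general convex sets. It must cross about $m^{1/3}$ times to meet two-sided inequalities within a constant factor, and $m\log N/\log B$ times for an exact solution. Each bound is attained up to logarithmic factors, and the last one up to a constant factor.

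Two questions remain open. The first concerns one-sided inequalities with polynomially many rows and a polynomially small residual $\eps\ll m^{-1/2}$. Theorem \ref{th:lin}(c) then shows that about $m^{1/3}$ crossings are necessary, whereas interior-point methods use about $\sqrt m$ iterations \cite{LS}. The second concerns Theorems \ref{th:cvx}--\ref{th:band} when $B$ is below the stated thresholds, where the total number of bits may determine the time.

\begin{thebibliography}{99}
\bibitem{NOP} A. Nedi\'c, A. Ozdaglar, and P. A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.
\bibitem{SJH} G. Shi, K. H. Johansson, and Y. Hong, ``Reaching an optimal consensus: Dynamical systems that compute intersections of convex sets,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{LMNB} J. Liu, A. S. Morse, A. Nedi\'c, and T. Ba\c{s}ar, ``Exponential convergence of a distributed algorithm for solving linear algebraic equations,'' arXiv:1701.00554.
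\bibitem{FM} D. Fullmer and A. S. Morse, ``A distributed algorithm for computing a common fixed point of a finite family of paracontractions,'' arXiv:1703.05233.
\bibitem{LJW} K. Lu, G. Jing, and L. Wang, ``Distributed algorithms for solving a class of convex feasibility problems,'' arXiv:1612.04913.
\bibitem{LMS} C.-S. Lee, N. Michelusi, and G. Scutari, ``Finite rate distributed weight-balancing and average consensus over digraphs,'' arXiv:1901.00611.
\bibitem{XWYX} Y. Xiong, L. Wu, K. You, and L. Xie, ``Quantized distributed gradient tracking algorithm with linear convergence in directed networks,'' arXiv:2104.03649.
\bibitem{TL} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol. 3, 1987.
\bibitem{VWW} S. S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' in \emph{Proc. SODA}, 2020.
\bibitem{BKMS} M. Braverman, G. Kol, S. Moran, and R. R. Saxena, ``Near optimal distributed learning of halfspaces for two parties,'' in \emph{Proc. COLT}, 2021.
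\bibitem{GLP} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' in \emph{Proc. STOC}, 2024.
\bibitem{AS} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NIPS}, 2015.
\bibitem{SBB} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, ``Thinking inside the ball: Near-optimal minimization of the maximal loss,'' in \emph{Proc. COLT}, 2021.
\bibitem{KS} G. Kornowski and O. Shamir, ``The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria,'' in \emph{Proc. COLT}, 2025.
\bibitem{AKZ} S. Assadi, N. Karpov, and Q. Zhang, ``Distributed and streaming linear programming in low dimensions,'' in \emph{Proc. PODS}, 2019.
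\bibitem{Cl} K. L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{CKMST} P. Christiano, J. A. Kelner, A. Madry, D. A. Spielman, and S.-H. Teng, ``Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs,'' in \emph{Proc. STOC}, 2011.
\bibitem{JLS} A. Jambulapati, Y. P. Liu, and A. Sidford, ``Improved iteration complexities for overconstrained $p$-norm regression,'' in \emph{Proc. STOC}, 2022.
\bibitem{Ne} Y. Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, vol. 103, 2005.
\bibitem{GW} B. G\"artner and E. Welzl, ``A simple sampling lemma: Analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol. 25, 2001.
\bibitem{NW} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
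\bibitem{Ye} A. Yehudayoff, ``Pointer chasing via triangular discrimination,'' \emph{Combin. Probab. Comput.}, vol. 29, 2020.
\bibitem{DS} A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg, and R. Wattenhofer, ``Distributed verification and hardness of distributed approximation,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\bibitem{Nem} A. Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' \emph{J. Complexity}, vol. 10, 1994.
\bibitem{JL} W. B. Johnson and J. Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol. 26, 1984.
\bibitem{DGN} O. Devolder, F. Glineur, and Y. Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, vol. 146, 2014.
\bibitem{ES} P. Erd\H{o}s and G. Szekeres, ``On some extremum problems in elementary geometry,'' \emph{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.}, vol. 3--4, 1960/61.
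\bibitem{CCLY} M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang, ``A near-optimal algorithm for approximating the John ellipsoid,'' in \emph{Proc. COLT}, 2019.
\bibitem{LS} Y. T. Lee and A. Sidford, ``Path finding methods for linear programming,'' in \emph{Proc. FOCS}, 2014.
\end{thebibliography}

\end{document}
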